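# On the Exponential Base in the Query Complexity of Discrete and Approximate Brouwer Fixed Points

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the query complexity of the discrete fixed point problem on the grid $\{1,\dots,n\}^d$ up to a factor polynomial in the dimension. For all $d\ge2$ and $n>48d$, a deterministic algorithm finds a fixed point with $80d^3(n/2)^{d-1}$ queries, and every bounded-error randomized algorithm needs $\lfloor (n/2)^{d-1}/(8000d^2)\rfloor$ queries. In the same range, the bounds of Chen and Deng are $7n^{d-1}$ and roughly $(n/1024)^{d-1}$. Thus both bounds improve by factors exponential in $d$.

For a self-map of $[0,1]^d$ whose displacement is $M$-Lipschitz in the maximum norm, we deduce that the query complexity of finding an $\varepsilon$-approximate fixed point is $(M/(4\varepsilon))^{d-1}$, again up to a factor polynomial in $d$. This holds when $d\ge2$, $\varepsilon\le 1/(4d)$ and $M/\varepsilon>192d$. All our bounds concern queries and not running time.

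**Keywords:** Fixed point computation, Direction-preserving function, Query complexity, Topological degree

## 1. INTRODUCTION

Brouwer's theorem supplies the existence of equilibria in games and markets, and algorithms for finding its fixed points go back to Scarf [18]. A general purpose algorithm sees the map only through evaluations, so the basic question is how many evaluations are needed.

For contractions in the maximum norm, polynomially many suffice [5]; see [10] for recent lower bounds. For general Lipschitz maps, Hirsch, Papadimitriou and Vavasis [12] showed that the number is exponential in the dimension. Chen and Deng [3] studied the question through the direction-preserving maps of Iimura, Murota and Tamura [13, 14]. For $d\ge2$ and $n>48d$, they proved that the deterministic query complexity on a grid of side $n$ satisfies

$$0.5\,\lfloor (n-1)/2^{10}\rfloor^{d-1}\ \le\ Q(n,d)\ \le\ 7n^{d-1}. \tag{1}$$

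Chen and Teng [7] extended the lower bound to randomized algorithms, in the form $(\Omega(n))^{d-1}$. The explicit statement in their preprint is $(n/c^d)^{d-1}$ for a constant $c$ and sufficiently large $n$. Later work treated other discrete formulations [9], quantum queries [6], bounded adaptivity [2] and the Euclidean norm [17].

These results give the order of $Q(n,d)$ for each fixed $d$. As $d$ grows, however, the two sides of (1) differ by about $1024^{d}$. The upper bound comes from reading a hyperplane of the grid and discarding one side of it. One might expect that reading a hyperplane is unavoidable and that only the lower bound is loose.

We show that both are loose. Throughout the range of (1), the complexity is $(n/2)^{d-1}$ up to a factor polynomial in $d$, with or without randomization. To our knowledge, neither an exponential improvement of the upper bound nor a lower bound with this base was known.

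Our algorithm keeps the divide-and-conquer scheme of [12, 3], but in high dimension it invents most of the values on each hyperplane. The invented values may be wrong, and they need not be direction-preserving. An inequality for product measures shows that their multilinear interpolation nevertheless has no zero, which is all that a degree argument requires. A true query is made only when it is certain to give new information about many of the $2^d$ surrounding unit cubes.

The lower bound must avoid losing more than a factor of two per coordinate, so it cannot afford to surround a path by a thick tube. We instead pack parallel wires at distance two and simulate a switching network on them. One token disappears from the network, and the place where it disappears is the zero point. Only two of the $d$ coordinates pay for routing the tokens.

Section 2 gives the definitions and the main theorem. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 transfers both to Lipschitz maps, and Section 6 discusses what remains open.

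## 2. DEFINITIONS

Write $[n]=\{1,\dots,n\}$, and let $e^i$ be the $i$th unit vector. The vectors $\pm e^1,\dots,\pm e^d$ are called *colors*. Points $p,q\in\mathbb Z^d$ are *adjacent* if $|p-q|_\infty\le1$. A *cube* is a set $r+\{0,1\}^d$ with $r\in\mathbb Z^d$.

**Definition 1.** *Let $A\subset\mathbb Z^d$ be a box. A function $f:A\to\{0,\pm e^1,\dots,\pm e^d\}$ is direction-preserving if no two adjacent points have opposite colors. It is bounded if $p+f(p)\in A$ for all $p\in A$.*

In the discrete zero point problem $\mathbf{DZP}^d$, we have oracle access to a bounded direction-preserving function $f$ on $[n]^d$ and must find a point where it vanishes. Chen and Deng [3, Section 2] give query-for-query reductions in both directions between this problem and the discrete fixed point problem, so our bounds hold for both.

Let $Q(n,d)$ be the deterministic query complexity of $\mathbf{DZP}^d$. Let $R(n,d)$ be the least worst-case number of queries of a randomized algorithm that succeeds on every input with probability at least $2/3$.

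**Theorem 1.** *For all $d\ge2$ and $n>48d$,*

$$\left\lfloor \frac{(n/2)^{d-1}}{8000\,d^2}\right\rfloor\ \le\ R(n,d)\ \le\ Q(n,d)\ \le\ 80\,d^3\,(n/2)^{d-1}.$$

*The lower bound holds even for cube queries, each of which returns all $2^d$ values of $f$ on a chosen cube in $[n]^d$.*

In particular, the $(d-1)$th roots of $Q(n,d)$ and $R(n,d)$ are both $(1/2+o(1))\,n$ as $d\to\infty$, uniformly over $n>48d$. Our upper bound is smaller than that of (1) for every $d\ge17$.

## 3. AN ALGORITHM FOR DZP

We first prove an inequality about random subcubes. We use it to analyze a procedure that labels points while querying few of them, and then run a bisection on the labels.

### 3.1 An Inequality for Random Subcubes

**Definition 2.** *For $B\subseteq\{0,1\}^k$ and $q\in\{0,1\}^k$, let $u_B(q)$ be the fraction of sets $J\subseteq[k]$ such that some point of $B$ agrees with $q$ outside $J$.*

The next proof follows Talagrand's induction method [19, Section 3.1]. Bounds of a similar kind follow from the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen [16].

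**Lemma 1.** *Let $\nu$ be a product probability measure of full support on $\{0,1\}^k$, and let $B\neq\emptyset$. Then $\mathbb E_\nu[1/u_B]\le 1/\nu(B)$.*

*Proof.* For a nonnegative function $u$, put

$$H(u)=\min\{\mathbb E[uw^2]:\mathbb E[w]=1\}.$$

This functional is homogeneous and superadditive, and $H(0)=0$. For positive $u$, the Cauchy–Schwarz inequality gives $H(u)=1/\mathbb E[1/u]$. Since $u_B\ge2^{-k}$ when $B\ne\emptyset$, it suffices to prove $H(u_B)\ge\nu(B)$ for every $B$. This is clear when $B=\emptyset$ or $k=0$, and we use induction on $k$.

Let $B_0,B_1\subseteq\{0,1\}^{k-1}$ be the sections of $B$ along the last coordinate, and let $B_*=B_0\cup B_1$. Write $\nu'$ for the measure on the first $k-1$ coordinates, and put $t_\omega=\nu'(B_\omega)/\nu'(B_*)\in[0,1]$. Separating the cases $k\notin J$ and $k\in J$ gives

$$u_B(q',\omega)=\tfrac12\big(u_{B_\omega}(q')+u_{B_*}(q')\big).$$

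By superadditivity and the induction hypothesis,

$$\mathbb E_{q'}\Big[\frac1{u_B(q',\omega)}\Big]\le\frac{1}{\nu'(B_*)}\cdot\frac{2}{1+t_\omega}\le\frac{2-t_\omega}{\nu'(B_*)}.$$

The mean of $t_\omega$ is $t=\nu(B)/\nu'(B_*)$. Averaging over $\omega$ and using $2-t\le1/t$ finishes the proof. □

### 3.2 The Labelling Procedure

As in [3], we extend the input $f$ to $\{0,\dots,n+1\}^d$. Call the new points the *shell*. For a shell point $r$, take the largest $i$ with $r_i\in\{0,n+1\}$. Set $f(r)=e^i$ if $r_i=0$, and $f(r)=-e^i$ otherwise. Because the input is bounded, the extension is direction-preserving.

We maintain a set $S$ of points whose true values are known. Initially $S$ is the shell.

**Definition 3.** *For a color $c$, a cube is $c$-marked if it contains a point $p\in S$ with $f(p)=c$. For a point $q$, let $u_c(q)$ be the fraction of the $2^d$ cubes of $\mathbb Z^d$ containing $q$ that are not $c$-marked.*

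These fractions can only decrease as $S$ grows. Put $\eta=1/(16d^2)$. The shell points first receive the labels $\tilde f(r)=f(r)$, in any order. Other points are labelled by the procedure **Label** in Figure 1, and a label is never changed.

> **Procedure Label**$(q)$
>
> 1. **if** $q$ already has a label, **return**
> 2. **if** some color $c$ has $u_c(q)<\eta$ and $u_{-c}(q)=1$, set $\tilde f(q)=c$ for the first such $c$ and **return**
> 3. query $f(q)$
> 4. **if** $f(q)=0$, output $q$ and stop the whole algorithm
> 5. add $q$ to $S$ and set $\tilde f(q)=f(q)$

**Figure 1: The labelling procedure**

The labels have the following property.

**(A)** *Immediately after $q$ receives label $c$, we have $u_c(q)<\eta$ and $u_{-c}(q)=1$.*

For line 2, this is the condition tested. For a queried point or a shell point, $u_c(q)=0$ because $q\in S$, and $u_{-c}(q)=1$ because $f$ is direction-preserving.

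**Lemma 2.** *Suppose at most $N$ cubes contain a point passed to* **Label**. *Then at most $16d^3\,2^{-d}N+1$ queries are made.*

*Proof.* Suppose a query at $q$ returns a color $c$. Before the query, $u_{-c}(q)=1$, since $f$ is direction-preserving. The test in line 2 failed, so $u_c(q)\ge\eta$. Hence at least $\eta2^d$ cubes containing $q$ become newly $c$-marked.

No cube is marked with two opposite colors, so each cube receives at most $d$ marks. There are therefore at most $dN/(\eta2^d)$ such queries, and at most one query returns zero. □

For $x\in[0,n+1]^d$, let $\sigma(x)$ be the set of lattice points at $\ell_\infty$-distance less than one from $x$. It is a copy of $\{0,1\}^k$, where $k$ is the number of non-integer coordinates of $x$. It carries the product probability measure

$$\nu_x(q)=\prod_{i=1}^d(1-|x_i-q_i|),$$

which has full support. Whenever all of $\sigma(x)$ is labelled, define the multilinear interpolation

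$$G(x)=\sum_{q\in\sigma(x)}\nu_x(q)\,\tilde f(q).$$

It is continuous on the set where it is defined.

**Lemma 3.** *If $G(x)$ is defined, then $G(x)\neq0$.*

*Proof.* Suppose $G(x)=0$. For every $i$, the labels $e^i$ and $-e^i$ then have equal $\nu_x$-mass. For some $i$, this common mass $a$ is at least $1/(2d)$.

Follow the points of $\sigma(x)$ in the order in which they were labelled. Stop at the first moment when one of the colors $\pm e^i$ has accumulated mass at least $a/2$, and call that color $c$. Let $A\subseteq\sigma(x)$ consist of the points labelled $c$ up to this moment. Let $B\subseteq\sigma(x)$ consist of the points labelled $-c$ after it. Both sets have mass at least $a/2$.

Evaluate $u_c$ at this moment. By (A) and monotonicity, $u_c<\eta$ on $A$ and $u_c=1$ on $B$. In particular, no cube meeting $B$ is $c$-marked.

A uniformly random cube containing $q\in\sigma(x)$ meets $\sigma(x)$ in a subcube through $q$, whose set $J$ of free coordinates is uniformly random. It therefore meets $B$ with probability $u_B(q)$. Hence $u_B(q)\le u_c(q)<\eta$ for every $q\in A$, and Lemma 1 gives

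$$\frac{\nu_x(A)}{\eta}<\mathbb E_{\nu_x}\Big[\frac1{u_B}\Big]\le\frac1{\nu_x(B)}.$$

Thus $a^2/4<\eta=1/(16d^2)$, contradicting $a\ge1/(2d)$. □

### 3.3 The Bisection Algorithm

A continuous, nowhere zero map from the boundary of a real box $D$ to $\mathbb R^d$ has an integer degree. We use three standard facts [8, Chapter 1].

- **(B1)** The degree is invariant under nowhere zero homotopies. If $o$ is the center of $D$, the map $x\mapsto o-x$ has degree $(-1)^d$.
- **(B2)** If a hyperplane cuts $D$ into two boxes, and the map is continuous and nowhere zero on the union of their boundaries, then their degrees add up to the degree of $D$.
- **(B3)** If the map extends continuously to $D$ without a zero, its degree is zero.

The algorithm is shown in Figure 2. Every lattice point on the boundary of the current box is labelled. By Lemma 3, the degrees in line 5 are defined. They depend only on the labels, so determining them needs no query.

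> **Algorithm Bisect**
>
> 1. label the shell and set $D=[0,n+1]^d$
> 2. **while** $D$ has a side of length greater than one, perform the following *round*:
> 3. &emsp;**for** $i=1,\dots,d$, if the $i$th side $[a,b]$ of $D$ has $b-a>1$:
> 4. &emsp;&emsp;call **Label** on every lattice point of $D$ whose $i$th coordinate is $\lfloor(a+b)/2\rfloor$
> 5. &emsp;&emsp;cut $D$ there, and replace it by a part on whose boundary $G$ has nonzero degree

**Figure 2: The algorithm Bisect**

*Correctness.* On the initial boundary, $G_i\ge0$ where $x_i=0$, and $G_i\le0$ where $x_i=n+1$. Together with Lemma 3, this shows that the straight-line homotopy from $G$ to $o-x$ never vanishes there. The initial degree is nonzero by (B1), and (B2) makes line 5 always possible.

If the loop ended, $D$ would be a unit box with all its vertices labelled. By Lemma 3, $G$ would then be defined and nonzero on all of $D$, contradicting (B3). So the algorithm stops in line 4 of **Label**, with a zero point of $f$.

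*Number of queries.* Number the rounds from zero. At the start of round $j$, each side has length at most $\lceil(n+1)/2^j\rceil=\lfloor n/2^j\rfloor+1$. In particular, $j\le\log_2n$. Put $a_j=n/2^j+3$. The cut in direction $i$ of round $j$ meets at most $2a_{j+1}^{i-1}a_j^{d-i}$ cubes.

Since $n>48d$, the number of cubes met in round zero is at most

$$\frac{2a_0^d}{a_0-a_1}=\frac{4(n+3)^d}{n}\le4e^{1/16}n^{d-1}<4.3\,n^{d-1}.$$

Since $n\ge97$, the number met in all later rounds is at most

$$2d\,a_1^{d-2}(n+3\log_2n)\le2d\,(0.54n)^{d-2}\cdot1.25n\le5n^{d-1}.$$

Lemma 2 now bounds the number of queries by $74.4\,d^3(n/2)^{d-1}+1$. This proves the upper bound in Theorem 1.

## 4. A LOWER BOUND FOR DZP

We first encode the runs of a switching network as direction-preserving functions. We then construct a network with many similar runs, and show that they are hard to tell apart.

Throughout this section, put $k=d-1$ and $\ell=\lfloor n/(40d)\rfloor$. Let $m$ be the largest odd integer with $2m+1\le n$. Since $n>48d$, we have

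$$\ell\ge1,\qquad \ell\ge\frac{n}{80d},\qquad m\ge\frac n2-2>23d. \tag{2}$$

Set $m_1=4\ell+1$ and $m_2=\dots=m_k=m$. The points of

$$W=\prod_{j=1}^k\{0,\dots,m_j-1\}$$

are called *wires*. A wire is *even* or *odd* according to the sum of its coordinates. There is one more even wire than there are odd wires.

### 4.1 Networks and Their Functions

**Definition 4.** *A network is a sequence of $T$ layers. Layer $t$ has a direction $j(t)\in[k]$ and a set of pairwise disjoint gates $\{w,w+e^{j(t)}\}\subseteq W$. One designated layer $t_0$ has no gates.*

*A run is a sequence $\xi_0,\dots,\xi_T$ of subsets of $W$, viewed as positions of tokens, with the following properties.*

- *The set $\xi_0$ consists of the even wires, and $\xi_T$ consists of the odd wires.*
- *For $t\ne t_0$, the set $\xi_t$ is obtained from $\xi_{t-1}$ by exchanging the contents of the two wires at some gates of layer $t$.*
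- *The set $\xi_{t_0}$ is obtained from $\xi_{t_0-1}$ by deleting one wire, called the leak of the run.*

A *site* of layer $t$ is either one of its gates or a wire belonging to none of them. The *state* of the site records which of its wires hold tokens at times $t-1$ and $t$.

**Lemma 4.** *Fix a network and let $A^*=\prod_{j=1}^k[2m_j+1]\times[3T]$. Each run defines a bounded direction-preserving function $f^*$ on $A^*$ such that:*

- **(C1)** *runs with different leaks give functions with disjoint zero sets;*
- **(C2)** *the values on any cube are determined by the states of at most two sites, and these sites depend only on the cube.*

*Proof.* Write points of $A^*$ as $(y,x)$, with $x\in[3T]$. Place wire $w$ at $y(w)=(2w_1+2,\dots,2w_k+2)$. For odd $a$, put $\phi(a)=(-1)^{(a-1)/2}$.

Define $s_t(w)=+1$ if $w$ is even and in $\xi_t$, or odd and not in $\xi_t$. Otherwise define $s_t(w)=-1$. Thus $s_0\equiv+1$ and $s_T\equiv-1$. Call a gate *active* if its contents change. Its two wires have opposite parities and exactly one holds a token, so they have the same sign before the layer, and both signs flip.

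Layer $t$ occupies the *slab* $x\in\{3t-2,3t-1,3t\}$. We call these three values its front, middle and back. With $j=j(t)$, define $f^*(y,x)$ on this slab by the first applicable rule.

1. If $y_i$ is odd for some $i\ne j$, use $\phi(y_i)e^i$ for the least such $i$.
2. Suppose $y$ is one of $y(w)$, $y(w)+e^j$, $y(w)+2e^j$ for an active gate $\{w,w+e^j\}$. Put $\mu=y(w)_j+1$. At the front, middle and back, use respectively
$$s_{t-1}(w)e^d,\qquad-\phi(\mu)e^j,\qquad s_t(w)e^d.$$
3. If $y=y(w)$ for a wire $w$, use respectively
$$s_{t-1}(w)e^d,\qquad\tfrac12\big(s_{t-1}(w)+s_t(w)\big)e^d,\qquad s_t(w)e^d.$$
4. In the remaining case, only $y_j$ is odd. Use $\phi(y_j)e^j$.

The only zero lies on the leak, in the middle of slab $t_0$. This gives (C1).

The function is bounded. Indeed, $s_0\equiv+1$, $s_T\equiv-1$, $\phi(1)=1$ and $\phi(2m_i+1)=-1$, while rule 2 applies only when $2\le y_j\le2m_j$.

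Consider the colors $\pm e^i$ with $i\le k$. Two adjacent points that receive these colors from rules 1 or 4 have the same odd coordinate $y_i$, and hence the same color.

It remains to check a middle point $p$ from rule 2, of color $-\phi(\mu)e^j$. All its neighbors lie in the same slab. A neighbor $q$ of color $\pm e^j$ does not come from rule 1, so $q_i$ is even and equals $p_i$ for every $i\in[k]\setminus\{j\}$. If $q$ comes from rule 2, it belongs to the same gate, because disjoint gates on this line occupy sets at distance at least two. If $q$ comes from rule 4, then $q_j=\mu\pm2$, and $\phi(q_j)=-\phi(\mu)$. In either case, $p$ and $q$ have the same color.

Now take a cube $C\subseteq A^*$. Its projection onto the first $k$ coordinates contains exactly one point of the form $y(w)$. Every point of $C$ governed by rule 2 or 3 belongs to the site containing $w$ in the corresponding layer. Since $C$ meets at most two slabs, (C2) follows.

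Finally, a point of $C$ with color $\pm e^d$ has sign $s_{t-1}(w)$ at the front of slab $t$, and sign $s_t(w)$ at its back. Such a point occurs in the middle only when these signs agree, and then it has their common sign. As $C$ spans two consecutive values of $x$, it cannot contain both $e^d$ and $-e^d$. Any two adjacent points lie in a common cube, so $f^*$ is direction-preserving. □

The box $A^*$ will be long in its last coordinate and thin in its first. We fold it into $[n]^d$, in the spirit of the snake embedding of Chen, Deng and Teng [4].

**Lemma 5.** *If $3T\le(3d-4)n$, then Lemma 4 also holds with $[n]^d$ in place of $A^*$.*

*Proof.* Put $\kappa=2m_1+2=8\ell+4$. Define $\bar f$ on $\{0,\dots,\kappa\}\times[n]^{d-2}\times\mathbb Z$ as follows. It equals $e^1$ when the first coordinate is $0$, and $-e^1$ when that coordinate is $\kappa$. Elsewhere, clamp each coordinate to its range in $A^*$ and evaluate $f^*$. Since $f^*$ is bounded and direction-preserving, $\bar f$ is direction-preserving.

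Let $L$ be the odd member of $\{3d-2,3d-1\}$, and put $\Lambda=n-2\kappa-1$. Then

$$L(\kappa+1)\le39d\ell\le n,\qquad L\Lambda\ge(L-2)n\ge3T.$$

Given $(z,x)\in[n]^2$, write

$$\min\{z,L(\kappa+1)\}-1=\beta(\kappa+1)+i,\qquad 0\le\beta<L,\quad0\le i\le\kappa.$$

Call $\beta$ the *band* of row $z$. Put $\lambda_0=i$ for even $\beta$ and $\lambda_0=\kappa-i$ for odd $\beta$. Let $\hat x$ be $x-\kappa-1$ clamped to $[0,\Lambda]$. Define

$$\lambda=\begin{cases}\min\{\lambda_0,\,n-x\}&\text{if }x\ge n-\kappa\text{ and }\beta<L-1,\\ \max\{\lambda_0,\,\kappa+1-x\}&\text{if }x\le\kappa+1\text{ and }\beta>0,\\ \lambda_0&\text{otherwise,}\end{cases}$$

$$\tau=\begin{cases}1+\beta\Lambda+\hat x&\text{if $\beta$ is even},\\ 1+(\beta+1)\Lambda-\hat x&\text{if $\beta$ is odd}.\end{cases}$$

For $y'\in[n]^{d-2}$, set $f(z,y',x)=\bar f(\lambda,y',\tau)$.

We claim that every cube in $[n]^d$ either has a constant color independent of the run, or is mapped to a set of diameter at most one. Within a band, $\lambda$ and $\tau$ are 1-Lipschitz, which proves the claim there. Suppose the cube meets bands $\beta$ and $\beta+1$.

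- If $\beta$ is even, then $\lambda=\min\{\kappa,n-x\}$ on both rows. Either both values of $x$ are at most $n-\kappa$ and the color is $-e^1$, or both are at least $n-\kappa$ and $\tau=1+(\beta+1)\Lambda$ throughout.
- If $\beta$ is odd, then $\lambda=\max\{0,\kappa+1-x\}$ on both rows. Either both values of $x$ are at least $\kappa+1$ and the color is $e^1$, or both are at most $\kappa+1$ and $\tau=1+(\beta+1)\Lambda$ throughout.

The claim follows. It shows that $f$ is direction-preserving and satisfies (C2). Zeros of $f$ are sent to zeros of $f^*$ by a map independent of the run, which gives (C1).

For boundedness, the rows $z=1$ and $z=n$ have colors $e^1$ and $-e^1$, respectively. At $x=1$, either $\lambda=\kappa$ or $\tau=1$, so the color is not $-e^d$. At $x=n$, either $\lambda=0$ or $\tau>3T$, so the color is not $e^d$. Boundedness in the other coordinates is inherited from $f^*$. □

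### 4.2 A Routing Network

The *odd-even transposition network* on a path $p_1,\dots,p_r$ has $r$ layers. They alternately use the gates $\{p_1,p_2\},\{p_3,p_4\},\dots$ and the gates $\{p_2,p_3\},\{p_4,p_5\},\dots$. When its gates are comparators, it sorts every input [15, Section 5.3.4, Exercise 37]. This has two consequences.

- **(D1)** Suitable exchanges at its gates realize any permutation of the path.
- **(D2)** If every gate exchanges its contents, the path is reversed, and any two of the resulting trajectories meet at exactly one gate.

For (D2), note that the network has exactly $\binom r2$ gates, and that sorting a decreasing sequence must exchange every pair. We call the trajectories in (D2) *tracks*.

Divide the wires into the *rim* $w_1=0$, the *work zone* $1\le w_1\le2\ell$, and the *store* $2\ell<w_1\le4\ell$. The *ports* are the wires in

$$V=\{1,3,\dots,2\ell-1\}\times\{0,\dots,m-1\}^{k-1}.$$

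For each $j\in[k]$, we partition the work zone into paths, each containing exactly the ports of one line of $V$ in direction $j$.

For $j=1$, use the straight paths $w_1=1,\dots,2\ell$. For $j\ge2$, fix an odd $h<2\ell$ and all coordinates other than $w_1,w_j$. Use the path whose coordinates $(w_1,w_j)$ are

$$(h,0),\ (h+1,0),\ (h+1,1),\ (h,1),\ (h,2),\ (h+1,2),\ \dots,\ (h+1,m-1).$$

*Stage $j$* applies the odd-even transposition network to all these paths in parallel. Each of its layers has a single direction, because for $j\geq 2$ the path edges alternate between directions $1$ and $j$.

Reversing any of these paths interchanges its ports and non-ports. This is immediate for $j=1$. For $j\ge2$, the ports have positions congruent to $0$ or $1$ modulo $4$, and reversal sends position $i$ to $2m+1-i\equiv3-i\pmod4$. Thus no track both starts and ends at a port.

To move a token between ports $v$ and $v'$ of one path, follow the track starting at $v$ until it meets the track ending at $v'$. Stay on the same wire at that gate, and then follow the second track. Tokens with distinct starts and distinct ends use disjoint pairs of tracks. They can therefore all be moved during the same stage.

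As in the construction of Chen and Teng [7], we join two points by correcting one coordinate at a time.

**Definition 5.** *For $a,b\in V$, the route $P(a,b)$ is the trajectory through stages $1,\dots,k$ obtained by these moves, whose position after $j$ stages is*

$$v^j=(b_1,\dots,b_j,a_{j+1},\dots,a_k).$$

*Two routes are compatible if their positions $v^j$ differ for every $0\le j\le k$. The terminals are the ports in*

$$I=\{v\in V:(v_1-1)/2+v_2+\dots+v_k\equiv0\pmod{3d}\}.$$

*A routing is a set of $|I|-1$ pairwise compatible routes with starts in $I$ and ends in $I\setminus\{e^1\}$. Its leak is the terminal at which no route starts.*

Here $e^1=(1,0,\dots,0)$ is a terminal. Routings exist: take $P(b,b)$ for every terminal $b\ne e^1$.

**Lemma 6.** *There is a network with $3T\le(3d-4)n$ in which every routing defines a run with the same leak. The routes occupy a fixed time interval $[t_0,t_1]$. The token positions of the run consist of these routes and a set of positions independent of the routing.*

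*Proof.* The network has five phases. Initially, every line of $W$ in direction $1$ has $2\ell$ tokens outside the rim.

1. Use (D1) on these lines, with $4\ell+1$ layers. On each line other than the one through the origin, preserve the occupancy of the rim wire, fill the terminals, and put the other tokens in the store. On the line through the origin, put all $2\ell+1$ tokens on the terminals and in the store, again filling every terminal. There is room because this line contains the terminal $e^1$. Fix these moves once for all routings. The occupied wires of the work zone are now exactly $I$.
2. Use the designated layer $t_0$ to remove the token at the leak.
3. Follow the routes through stages $1,\dots,k$. This takes $2\ell+2m(k-1)$ layers and ends at time $t_1$. The occupied wires of the work zone are now $I\setminus\{e^1\}$, whatever the routing.
4. Every line in direction $1$ again has $2\ell$ tokens outside the rim. Move them to its odd wires outside the rim in a fixed way, using (D1) with $4\ell$ layers.
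5. The tokens in the rim occupy its even wires other than the origin. Match the nonzero rim wires by pairing the values $2i-1$ and $2i$ in their first nonzero coordinate. One layer for each direction $2,\dots,k$ moves these tokens to the odd wires.

This is a run, and

$$T=10\ell+2+(d-2)(2m+1).$$

Consequently $3T\le36\ell+3(d-2)n\le(3d-4)n$. □

### 4.3 Exchanging a Route

Suppose a routing $X$ has leak $c$. A routing $Y$ is a *neighbor* of $X$ if it is obtained by replacing one route $P(a,b)\in X$ by $P(c,b)$. The leak of $Y$ is then $a\ne c$, and the neighbor relation is symmetric.

**Lemma 7.** *We have $|I|\ge(n/2)^{d-1}/(151d^2)$, and every routing has at least $|I|/2-1$ neighbors.*

*Proof.* By (2), the fraction of $\{0,\dots,m-1\}$ in any residue class modulo $3d$ lies between

$$\frac1{3d}-\frac1{23d}=\frac{20}{69d}\qquad\text{and}\qquad\gamma:=\frac1{3d}+\frac1{23d}=\frac{26}{69d}.$$

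Hence $|I|\ge20|V|/(69d)$ when $k\ge2$. The same holds when $k=1$, since then $|I|=\lceil\ell/(3d)\rceil$. Moreover, $|V|=\ell m^{d-2}$ and $(1-4/n)^{d-2}\ge11/12$. Therefore

$$|I|\ge\frac{20}{69d}\cdot\frac n{80d}\cdot\frac{11}{12}\Big(\frac n2\Big)^{d-2}\ge\frac{(n/2)^{d-1}}{151d^2}.$$

Fix a routing $X$ with leak $c$. Call an end $b\in I\setminus\{e^1\}$ *blocked* if $P(c,b)$ is incompatible with some $P(a',b')\in X$ having $b'\ne b$. Every unblocked end gives a neighbor.

If $b$ is blocked, then for some $1\le j<k$ the start $a'\neq c$ agrees with $c$ in the last $k-j$ coordinates, and $b$ agrees with $b'$ in the first $j$ coordinates.

Fix $j$. There are at most $\gamma\ell m^{j-1}$ choices of $a'$. For $j\ge2$, this follows by counting residues in coordinate $j$. For $j=1$, the number is at most $\lceil\ell/(3d)\rceil-1\le\gamma\ell$, because $c$ itself is excluded. Each $a'$ determines $b'$, and at most $\gamma m^{k-j}$ terminals share the first $j$ coordinates of $b'$.

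The number of blocked ends is thus at most

$$(k-1)\gamma^2|V|\le\Big(\frac{26}{69}\Big)^2\frac{|V|}d<\frac{10|V|}{69d}\le\frac{|I|}2.$$

There are $|I|-1$ ends in all, so the lemma follows. □

We finish with a form of Aaronson's relational adversary argument [1]. Göös and Rubinstein [11] also compare End-of-Line instances that differ by rewiring few links.

*Proof of the lower bound in Theorem 1.* By Lemmas 5 and 6, each routing $X$ defines an input $f_X$ on $[n]^d$. We show that a randomized algorithm making at most $\rho$ cube queries must have

$$\rho\ge(|I|-2)/48. \tag{3}$$

We may assume $|I|>2$, so every routing has a neighbor.

A route *touches* a site of layer $t$ if it occupies one of the site's wires at time $t-1$ or $t$. If the route is defined at both times, it is on the site's wires at both or at neither. Hence at most two routes of a routing touch any site. A route touches a cube query if it touches one of the sites given by (C2). At most four routes of a routing touch any query.

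Choose an ordered pair $(X,Y)$ of neighboring routings uniformly at random. Let $P$ be the route in $X\setminus Y$, and let $P'$ be the route in $Y\setminus X$. The routings $X$ and $Y$ have the same distribution. Fix the algorithm's random bits so that its error under this distribution is at most $1/3$.

With probability at least $1/3$, it is correct on both $f_X$ and $f_Y$. Its two outputs then differ, by (C1). The first query with different answers is asked in both executions. By (C2) and Lemma 6, it is touched by $P$ or $P'$. By symmetry,

$$\Pr[\,P\text{ touches a query of the execution on }f_X\,]\ge1/6.$$

Now condition on $X$. The execution on $f_X$ is fixed, and at most $4\rho$ routes of $X$ touch its queries. Distinct neighbors remove distinct routes, so by Lemma 7 the route $P$ is uniform over at least $|I|/2-1$ choices. Thus $4\rho/(|I|/2-1)\ge1/6$, which is (3).

Combining (3) with Lemma 7 gives

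$$\rho\ge\frac{(n/2)^{d-1}}{8000d^2}-\frac1{24}.$$

Since $\rho$ is an integer and a cube query can simulate a point query, Theorem 1 follows. □

## 5. APPLICATION TO APPROXIMATE FIXED POINTS

**Definition 6.** *In the problem* **AFP**, *we have oracle access to a map $\mathcal F:[0,1]^d\to[0,1]^d$ such that $\mathcal F(x)-x$ is $M$-Lipschitz in the maximum norm. We must find $x$ with $|\mathcal F(x)-x|_\infty\le\varepsilon$. Its deterministic and randomized query complexities are $Q(M,d,\varepsilon)$ and $R(M,d,\varepsilon)$.*

For $\varepsilon$ a negative power of two, with $\varepsilon<1/(4d)$ and $M/\varepsilon>192d^3$, Theorem 5 of the conference version of [3] places $Q(M,d,\varepsilon)$ between roughly $(M/(2^{13}d^2\varepsilon))^{d-1}$ and $8\lceil M/\varepsilon\rceil^{d-1}$. We obtain the exact base.

**Theorem 2.** *For all $d\ge2$, $0<\varepsilon\le1/(4d)$ and $M/\varepsilon>192d$,*

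$$\left\lfloor\frac1{22000\,d^2}\Big(\frac M{4\varepsilon}\Big)^{d-1}\right\rfloor\le R(M,d,\varepsilon)\le Q(M,d,\varepsilon)\le82\,d^3\Big(\frac M{4\varepsilon}\Big)^{d-1}.$$

### 5.1 An Upper Bound for AFP

We use the discretization of [3] with about twice the mesh. Put $n=\lceil M/(2\varepsilon)\rceil+1>48d$. Identify $r\in[n]^d$ with the point $x$ given by $x_i=(r_i-1)/(n-1)$.

Set $f(r)=0$ if $|\mathcal F(x)-x|_\infty\le\varepsilon$. Otherwise, take the first $i$ with $|\mathcal F_i(x)-x_i|>\varepsilon$, and set $f(r)=\operatorname{sgn}(\mathcal F_i(x)-x_i)e^i$.

Displacements at adjacent grid points differ by at most $M/(n-1)\le2\varepsilon$, so $f$ is direction-preserving. It is bounded because $\mathcal F$ is a self-map. A query to $f$ costs one query to $\mathcal F$, and a zero of $f$ solves **AFP**. Finally,

$$(n/2)^{d-1}\le\Big(\frac M{4\varepsilon}+1\Big)^{d-1}\le e^{1/48}\Big(\frac M{4\varepsilon}\Big)^{d-1}.$$

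The upper bound follows from Theorem 1, since $80e^{1/48}<82$.

### 5.2 A Lower Bound for AFP

Put

$$n=\left\lceil\frac{(1-4\varepsilon)M}{2\varepsilon}\right\rceil,\qquad h=\frac{1-4\varepsilon}{n-1}.$$

Then $n\ge M/(4\varepsilon)>48d$ and $2\varepsilon<Mh\le4\varepsilon$.

Let $f$ be an input of $\mathbf{DZP}^d$ on $[n]^d$. Put $\theta(t)=\min\{1/2,\max\{0,1-t\}\}$, and define $g:[1,n]^d\to\mathbb R^d$ by

$$g_i(x)=\theta\big(\operatorname{dist}(x,f^{-1}(e^i))\big)-\theta\big(\operatorname{dist}(x,f^{-1}(-e^i))\big).$$

Distances are in the maximum norm, and an empty set contributes zero. The map $g$ has four properties.

- **(E1)** It is 1-Lipschitz and $|g|_\infty\le1/2$. Each term in $g_i$ is 1-Lipschitz. The two sets are at distance at least two, so the terms are never both positive. Between points where $g_i$ has opposite signs, split the segment at a zero of $g_i$.
- **(E2)** We have $g_i\ge0$ where $x_i=1$, and $g_i\le0$ where $x_i=n$, because $f$ is bounded.
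- **(E3)** One cube query determines $g(x)$, since only lattice points at distance less than one contribute.
- **(E4)** If $|g(x)|_\infty<1/2$, every lattice point within distance $1/2$ of $x$ is a zero of $f$.

Let $\pi$ clamp each coordinate to $[2\varepsilon,1-2\varepsilon]$ and then map this interval affinely and increasingly onto $[1,n]$. It is $(1/h)$-Lipschitz. Define

$$\mathcal F(x)=x+Mh\,g(\pi(x)).$$

By (E1), the displacement is $M$-Lipschitz and has norm at most $2\varepsilon$. By (E2), it does not point toward a facet when $x$ is within $2\varepsilon$ of that facet. Thus $\mathcal F$ maps $[0,1]^d$ to itself.

By (E3), evaluating $\mathcal F$ takes one cube query. Since $Mh>2\varepsilon$, property (E4) turns any $\varepsilon$-approximate fixed point $x$ into a zero of $f$, by rounding $\pi(x)$. The cube-query lower bound of Theorem 1 therefore applies. We have

$$(n/2)^{d-1}\ge\Big(1-\frac1d\Big)^{d-1}\Big(\frac M{4\varepsilon}\Big)^{d-1}\ge\frac1e\Big(\frac M{4\varepsilon}\Big)^{d-1},$$

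and $8000e<22000$. This completes the proof of Theorem 2. □

## 6. CONCLUSION AND REMARKS

In the ranges of Theorems 1 and 2, the exponential base is $n/2$ for the discrete problem and $M/(4\varepsilon)$ for the continuous one. In these ranges, randomization saves at most a factor polynomial in the dimension. For the discrete problem, the same is true of an oracle that reveals $2^d$ values at once. About $(n/2)^{d-1}$ cube queries cover a hyperplane, and the labelling procedure lets point queries achieve nearly the same cost.

Three questions remain. First, our bounds differ by a factor of order $d^5$, and we do not know the correct power of $d$. Second, when $n$ is much smaller than $d$, changing the side length by a constant changes the bounds substantially, so boundary effects need a finer analysis. Third, our algorithm labels every point of each cut and computes degrees from those labels. It does not improve the time bound of [3], and it would be interesting to know whether a running time close to $(n/2)^{d-1}$ is possible.
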